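# Saturation of penalized regression and the rescaling of the elastic net

Claude

*Autonomous unpublished manuscript*

**Summary.** The elastic net was introduced because the lasso saturates when the number of predictors p exceeds the number of observations n. We show that saturation is shared by all sign-invariant convex penalties. For Gaussian predictors with an arbitrary covariance matrix, every such penalty confines its solutions to a weighted L₁-ball with radius of order √n. Consequently a weighted lasso, given a sample larger by a factor of order log(p), predicts as well to any fixed accuracy, whether the regression is sparse or dense. If each predictor carries some noise of its own, the ordinary lasso does this against all monotone penalties, convex or not, and its regret is of optimal order. The rescaling that turns the naïve elastic net into the elastic net breaks this barrier. In one-factor models the elastic net can be consistent with arbitrarily slowly growing n when every monotone penalty needs order √p observations, and its sample size is nearly optimal among all equivariant estimators.

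*Keywords*: Bet on sparsity; Double shrinkage; Elastic net; Lasso; Lewis weights; p ≫ n problem

## 1. Introduction and motivation

Let $(x,y)$ be a centred random pair in $\mathbb R^p\times\mathbb R$, with $\operatorname{cov}(x)=\Sigma$ and $\operatorname{var}(y)=\tau^2>0$. From $n$ independent copies, collected in a model matrix $\mathbf X=(\mathbf x_1|\ldots|\mathbf x_p)$ and a response $\mathbf y$, we want a coefficient vector $b$ with small prediction error

$$R(b)=\{E(y-x^{\mathrm T}b)^2\}^{1/2}.\tag{1}$$

We assume neither that the regression is linear nor that it is sparse.

The lasso (Tibshirani, 1996) uses at most $n$ predictors, and ridge regression often beats it when the predictors are correlated. Zou and Hastie (2005) responded with two changes. They added a ridge term to the penalty, obtaining the naïve elastic net, and they multiplied its solution by $1+\lambda_2$. The first change was followed by many other penalties for correlated predictors. The second was dropped in the standard software (Friedman *et al.*, 2010). Two questions lie behind this history.

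(a) Can a better penalty learn a regression that is out of reach of the lasso? The 'bet on sparsity' principle of Friedman *et al.* (2004) suggests not, on the ground that nothing works in dense problems. With correlated predictors, however, dense problems can be easy.

(b) Does rescaling achieve anything that a better penalty could not?

Existing theory does not answer these questions. Celentano and Montanari (2022) and Tan *et al.* (2026) found limits for whole classes of convex penalties, but for isotropic and rotationally invariant designs respectively. Greenshtein and Ritov (2004), Koehler *et al.* (2021) and Zhou *et al.* (2021) allowed general covariance matrices and gave sufficient conditions for a chosen norm to succeed. Kelner *et al.* (2024) showed how reweighting can repair the lasso for sparse signals under structured covariance matrices. The performance of the lasso without sparsity was raised as an open question by van de Geer (2018).

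We show that the answer to question (a) is no, up to a logarithmic factor in the sample size. For every covariance matrix of Gaussian predictors and every sign-invariant convex penalty, there is a weighted lasso $\tilde\beta$ such that

$$R(\tilde\beta\text{ from }m\text{ observations})\leqslant R(\text{penalized fit from }n\text{ observations})+C\tau\sqrt{\frac{n\log(2p)}{m}}.\tag{2}$$

The penalty may be designed with knowledge of the true coefficients and tuned by an oracle. The answer to question (b) is yes, and the gain in sample size can be a power of $p$.

In Section 2 we establish saturation. Section 3 derives inequality (2) and a lower bound on the regret. Section 4 studies the rescaled elastic net, and Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Saturation

### 2.1. Definition

We write $|\cdot|$ for the Euclidean norm, $|b|_\Sigma^2=b^{\mathrm T}\Sigma b$ and $|b|_w=\sum_jw_j|b_j|$. Penalties $J:\mathbb R^p\to[0,\infty]$ are non-random and satisfy $J(0)=0$.

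A penalty is *monotone* if $J(b')\leqslant J(b)$ whenever $|b'_j|\leqslant|b_j|$ for all $j$. By a *convex penalty* we mean a lower semicontinuous convex function that vanishes only at 0 and is unchanged by changing the signs of coordinates. Convex penalties are monotone. They include the ridge, elastic net, bridge ($q\geqslant1$), sorted L₁ and group lasso penalties, with any groups and positive weights. The best subset and folded concave penalties are monotone.

Write $b'\prec b$ if $J(b')<J(b)$, or if $J(b')=J(b)$ and $|b'|<|b|$. Fix $M\geqslant\tau$, let $B$ be the ball of radius $M\sqrt n$ about the origin in $\mathbb R^n$, and define the *solution set*

$$\mathcal S(J)=\{b:\ J(b)<\infty,\ \mathbf Xb\in B,\ \text{and no } b'\prec b\text{ has }\mathbf Xb'=\mathbf Xb\}.\tag{3}$$

For any loss and any $\lambda>0$, a least norm minimizer of $\operatorname{loss}(\mathbf y,\mathbf Xb)+\lambda J(b)$ belongs to $\mathcal S(J)$ if its fitted values lie in $B$.

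For squared error loss this last condition is harmless. Shrinking a minimizer cannot increase its penalty, so $(\mathbf y-\mathbf Xb)^{\mathrm T}\mathbf Xb\geqslant0$ and hence $|\mathbf Xb|\leqslant|\mathbf y|$. With $M=2\tau$, the set $\mathcal S(J)$ therefore contains the whole regularization path with high probability. For the ridge penalty it also contains the principal components and partial least squares estimates, since they lie in the row space of $\mathbf X$ and their fits are projections of $\mathbf y$.

### 2.2. Convex penalties under arbitrary correlation

Let $V=\Sigma^{1/2}$ have columns $v_j$. We say that $w$ is a vector of *residual weights of order $d$* if

$$w_j=|(I-P)v_j|,\qquad j=1,\ldots,p,$$

where $P$ is the orthogonal projection onto a subspace of the range of $V$ with dimension at most $d$. Thus $w_j$ is the standard deviation that remains in predictor $j$ after regression on $d$ linear combinations of the predictors. Order 0 corresponds to the usual standardization.

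*Lemma 1.* Let the rows of $\mathbf X$ be $N(0,\Sigma)$, and let $K\subset\mathbb R^p$ be non-empty, compact, convex and invariant under sign changes. At least one of the following statements holds.

(a) There are residual weights of order $200n$ with $|b|_w\leqslant150M\sqrt n$ for all $b\in K$.

(b) With probability at least $1-e^{-n}$, the set $\mathbf XK$ contains $B$.

So a constraint set either lies inside a weighted L₁-ball or can fit every response exactly. The weights are obtained from a regularized version of the change of density of Lewis (1978). Applying lemma 1 to the level sets of a penalty gives our main structural result.

*Theorem 1.* Let the rows of $\mathbf X$ be $N(0,\Sigma)$, with $\Sigma$ arbitrary and possibly singular.

(a) For every convex penalty $J$ there are residual weights of order $200n$, depending only on $(\Sigma,J,n,M)$, such that with probability at least $1-e^{-n}$

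$$|b|_w\leqslant300M\sqrt n\qquad\text{for all }b\in\mathcal S(J).\tag{4}$$

(b) There are residual weights of order $200n\log_2(2p)$ for which inequality (4) holds for all naïve elastic net penalties at once, with probability at least $1-e^{-n}\log_2(2p)$.

The naïve elastic net can make all $p$ coefficients non-zero. Theorem 1 says that their total weighted size is nevertheless governed by $n$.

Splitting $\Sigma$ into a part of low rank and a remainder is a device that Koehler *et al.* (2021) used to obtain sufficient conditions, and Kelner *et al.* (2024) assumed a related splitting. Here a splitting is constructed for every design and every convex penalty.

### 2.3. Monotone penalties and noisy predictors

We say that the *noise condition* holds if, conditionally on some latent variable, the columns of $\mathbf X$ are independent and satisfy

$$\Pr(|\mathbf x_j^{\mathrm T}r-t|\geqslant\nu)\geqslant q\tag{5}$$

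for all $j$, all unit vectors $r$ and all real $t$. Here $\nu$ and $q$ are positive constants.

Gaussian rows with $\Sigma\succeq\nu^2I$ satisfy the condition with $q=0.3$. So does any distribution of predictors to which independent $N(0,\nu^2)$ measurement errors are added. Discrete predictors are allowed, and the large eigenvalues of $\Sigma$ are unrestricted. The conditional variances are at least $q\nu^2$, so the condition implies that $\Sigma\succeq q\nu^2I$.

*Theorem 2.* Under the noise condition there is a constant $C=C(\nu,q)$ with the following properties.

(a) For every monotone penalty $J$, with probability at least $1-e^{-n}$,

$$|b|_1\leqslant C\sqrt n\,(M+|b|)\qquad\text{for all }b\in\mathcal S(J).\tag{6}$$

(b) With probability at least $1-e^{-n}$, inequality (6) holds simultaneously for all permutation invariant convex penalties.

The proof uses the fact that a random image of a large box contains a ball. This idea goes back to Kashin (1977) and is related to the quotient property of Wojtaszczyk (2010).

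If $R(b)\leqslant\tau$, then $|b|_\Sigma\leqslant2\tau$. Enlarging $C$, we obtain from inequality (6)

$$|b|_1\leqslant CM\sqrt n\qquad\text{for all }b\in\mathcal S(J)\text{ with }R(b)\leqslant\tau.\tag{7}$$

Expanding the square in equation (1) now gives, for every $b\in\mathcal S(J)$,

$$R(b)^2\geqslant\tau^2-2CM\sqrt n\,\max_j|\operatorname{cov}(x_j,y)|.\tag{8}$$

If all marginal covariances are small compared with $\tau/\sqrt n$, then no monotone penalty improves appreciably on predicting 0, however informative the predictors are together.

## 3. Comparison with the lasso

### 3.1. The bet on sparsity

We assume that every linear combination of $y,x_1,\ldots,x_p$ has sub-Gaussian norm at most $\kappa$ times its standard deviation. For jointly Gaussian data $\kappa$ is an absolute constant.

Let $(\mathbf X',\mathbf y')$ be a sample of size $m$, which may include the first sample. We use the square-root form of the weighted lasso (Belloni *et al.*, 2011),

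$$\tilde\beta\in\arg\min_b\left\{\frac{|\mathbf y'-\mathbf X'b|}{\sqrt m}+\lambda|b|_w\right\},\qquad\lambda=C_0\kappa^2\sqrt{\frac{\log(2p)}m},\tag{9}$$

where $C_0$ is a suitable absolute constant. This estimate lies on the weighted lasso path. The next lemma is of a known type (Greenshtein and Ritov, 2004; Zhou *et al.*, 2021).

*Lemma 2.* Suppose that $w$ is coordinatewise at least a vector of residual weights of order $d$, and that $\eta=C_0\kappa^2\sqrt{(d+n)/m}\leqslant\frac14$. With probability at least $1-2e^{-n}$,

$$R(\tilde\beta)\leqslant R(b)+2\lambda|b|_w+8\eta\tau\qquad\text{for all }b.\tag{10}$$

Such bounds are normally used by assuming that some good predictor has a small L₁-norm. Saturation shows that this assumption holds automatically whenever a penalized method succeeds.

*Theorem 3.* Suppose that either

(a) the predictors are Gaussian with arbitrary $\Sigma$, $J$ is a convex penalty and $w$ is given by theorem 1, part (a), or

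(b) the noise condition holds, the predictors have variances at most 2, $J$ is a monotone penalty and every $w_j=\sqrt2$.

If $m\geqslant Cn\log(2p)$, then with probability at least $1-3e^{-n}$

$$R(\tilde\beta)\leqslant\inf_{b\in\mathcal S(J)}R(b)+CM\sqrt{\frac{n\log(2p)}m}.\tag{11}$$

The constant $C$ depends only on $\kappa$ in case (a), and only on $(\kappa,\nu,q)$ in case (b).

With $M=2\tau$, any prediction error that the penalty attains from $n$ observations is thus attained to within $\delta\tau$ by a lasso from $O\{\delta^{-2}n\log(2p)\}$ observations. This is a statement about each individual distribution, and it involves no worst case over a parameter set.

In case (b), one ordinary lasso serves for all penalties. In case (a), the weights of theorem 1, part (b), give inequality (11) against the entire two-parameter naïve elastic net, with failure probability at most $\{2+\log_2(2p)\}e^{-n}$.

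### 3.2. Optimality of the regret

In case (b), no other method can improve the order of the remainder.

*Theorem 4.* There are absolute constants $c>0$, $M$ and $n_0$ such that the following holds whenever $n\geqslant n_0$ and $n\log(p)\leqslant m\leqslant\sqrt p$. For every estimator $\tilde\beta$ based on $m$ observations, there are a convex penalty $J$ and a Gaussian linear model, with $\Sigma\succeq I$, $\Sigma_{jj}\leqslant2$ and $\tau\leqslant2$, in which

$$R(\tilde\beta)\geqslant\inf_{b\in\mathcal S(J)}R(b)+c\sqrt{\frac{n\log(p)}m}$$

with probability at least $\frac12$.

## 4. The rescaled elastic net

### 4.1. Escape from saturation

Rescaling can take the fitted values far outside $B$, so the preceding bounds need not apply to the elastic net. Consider a one-factor version of the grouped variables model of Zou and Hastie (2005):

$$x=aZ+e,\qquad y=Z+\xi,\tag{12}$$

where $Z,\xi,e_1,\ldots,e_p$ are independent $N(0,1)$ variables. Put $\Lambda=|a|^2$. Then

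$$R(b)^2=1+\mathcal E(b),\qquad\mathcal E(b)=(1-a^{\mathrm T}b)^2+|b|^2.$$

We let $n\to\infty$, with $p$ and $a$ depending on $n$, and call an estimator *consistent* if $\mathcal E\to0$ in probability. Note that $\mathcal E(0)=1$.

Scaling the data by $n^{-1/2}$ in place of empirical standardization, the elastic net is

$$\hat\beta=(1+\lambda_2)\arg\min_b\left\{|\mathbf y-\mathbf Xb|^2/n+\lambda_2|b|^2+\lambda_1|b|_1\right\}.\tag{13}$$

*Theorem 5.* Suppose that $n\Lambda/p\to0$ and $n\Lambda^2/p\to\infty$. With $\lambda_1=0$ and $\lambda_2=(p-n\Lambda)/\{n(\Lambda-1)\}$, the elastic net is consistent, and

$$\mathcal E(\hat\beta)=O_P\left\{\frac1n+\left(\frac{n\Lambda}p\right)^2+\frac p{n\Lambda^2}\right\}.$$

For example, let $a_j=\pm p^{-1/4}$ and $n=o(\sqrt p)$. The elastic net is consistent however slowly $n$ grows. By inequality (8), least squares with any monotone penalty has $\mathcal E\geqslant1-o_P(1)$ under every choice of its tuning parameter. The same is true of the naïve elastic net under every choice of $(\lambda_1,\lambda_2)$. Here double shrinkage removes essentially all the signal.

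That shrinkage may have to be undone when $p\gg n$ is known from work on negative ridge penalties (Kobak *et al.*, 2020; Tsigler and Bartlett, 2023). The closest result is that of Freeman (2025), who showed that inflating minimum norm interpolators can reduce risk and, with sample splitting, restore consistency. The new features here are the separation from all monotone penalties and the optimality in Section 4.2.

Large fitted values are unavoidable in this regime, even for data-dependent penalties. Let $a\sim N(0,\varepsilon^2I)$, and let $\mathbf Z$ be the vector of factor values. Given $(\mathbf Z,\mathbf X,\mathbf y)$, the vector $a$ is normal with mean $\varepsilon^2\mathbf X^{\mathrm T}\mathbf Z/(1+\varepsilon^2|\mathbf Z|^2)$ and covariance at most $\varepsilon^2I$. Any estimator $b$ therefore satisfies

$$|a^{\mathrm T}b|\leqslant\varepsilon^2|\mathbf Z|\,|\mathbf Xb|+\varepsilon|b|\,O_P(1).$$

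If $n\varepsilon^2\to0$, consistency forces $|\mathbf Xb|/\sqrt n\geqslant\{1-o_P(1)\}/(n\varepsilon^2)$. Thus the mean-squared training error of every consistent estimator tends to infinity.

### 4.2. Optimality among equivariant estimators

An estimator is *equivariant* if permuting the predictors or changing their signs has the same effect on its coefficients. It may use the unordered list of the $|a_j|$.

*Theorem 6.* Consider model (12) with arbitrary loadings $|a_j|\leqslant1$, and let $\omega\to\infty$ arbitrarily slowly. If some equivariant estimator is consistent with $n$ observations, then a suitably tuned elastic net is consistent with some number $m\leqslant\omega n\log(2p)$ of observations.

The proof uses both edges of the family: $\lambda_2=0$ when enough predictors are individually informative, and $\lambda_1=0$ when they are informative only together. By the example above, theorem 6 is false for the naïve elastic net.

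## 5. Discussion

The two ingredients of the elastic net have different roles. At a fixed level of prediction accuracy, changing the penalty saves at most a logarithmic factor in sample size over a suitably weighted lasso. Rescaling can save a power of $p$.

These results concern squared prediction error. They leave room for the naïve elastic net to improve on the lasso at a given sample size, or to converge faster as the error tends to 0. They do not rank the methods for variable selection, or for classification by the sign of the fit, where scale is irrelevant. Penalties that encode knowledge of signs, such as non-negativity and fusion penalties, are outside our class.

The weights in theorem 1 do not involve the regression function, but they do require $\Sigma$. We do not know whether they can be estimated from order $n\log(p)$ observations. It also remains open whether theorem 1 extends beyond Gaussian predictors without a noise condition.

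## Appendix A: Proofs

### A.1. Proof of lemma 1

Coordinates with $v_j=0$ affect neither statement and may be deleted. Put $c=\sqrt n/M$ and $h(s)=\max_{b\in K}s^{\mathrm T}b$. For positive definite $A$, let $s_j(A)=(v_j^{\mathrm T}Av_j)^{1/2}$ and

$$\Phi(A)=2c\,h\{s(A)\}+\operatorname{tr}(A)-\log\det(A).$$

This function tends to infinity when an eigenvalue of $A$ tends to 0 or infinity, so it has a minimizer $A$. Write $s=s(A)$ and $W=h(s)$.

The map $s(\cdot)$ is smooth and $h$ is convex. The first-order condition therefore supplies a subgradient $a$ of $h$ at $s$ such that

$$A^{-1}=I+c\sum_j\frac{a_j}{s_j}v_jv_j^{\mathrm T}.\tag{14}$$

Here $a\in K$ and $a^{\mathrm T}s=W$. Since every $s_j>0$, sign invariance gives $a_j\geqslant0$. Hence $A\preceq I$. Multiplying equation (14) by $A$ and taking traces gives

$$\operatorname{tr}(I-A)=cW.\tag{15}$$

#### A.1.1. The case $W\leqslant100M\sqrt n$

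Let $P$ project onto the eigenvectors of $A$ with eigenvalues below $\frac12$. They lie in the range of $V$ by equation (14), and there are at most $2cW\leqslant200n$ of them by equation (15). Since $I-P\preceq2A$, we have $w_j\leqslant s_j\sqrt2$. Thus $|b|_w\leqslant W\sqrt2$ on $K$, which gives statement (a).

#### A.1.2. The case $W>100M\sqrt n$

Keep only the coordinates with $a_j>0$, setting the other coefficients to 0, and put $D=\operatorname{diag}(s_j/a_j)$. For a standard Gaussian vector $g$, let $b(g)$ minimize

$$\tfrac12b^{\mathrm T}(D+cV^{\mathrm T}V)b-g^{\mathrm T}Vb\qquad\text{subject to }|b_j|\leqslant2a_j\text{ for all }j.$$

The map $b(\cdot)$ is odd and Lipschitz, and it takes values in $2K$. Let $F=\{j:|b_j(g)|<2a_j\}$ and

$$A_F=(I+cV_FD_F^{-1}V_F^{\mathrm T})^{-1},\qquad\text{so that }A\preceq A_F\preceq I.$$

On each of the finitely many sets where $F$ and the signs of the other coordinates are fixed, $b(\cdot)$ is affine. Almost everywhere, the rows of its Jacobian outside $F$ vanish, and the rows in $F$ form the matrix

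$$(D_F+cV_F^{\mathrm T}V_F)^{-1}V_F^{\mathrm T}=D_F^{-1}V_F^{\mathrm T}A_F.$$

It follows that $Vb$ has Jacobian $(I-A_F)/c$, and that the Jacobian of $D^{1/2}b$ has squared Frobenius norm $\operatorname{tr}\{A_F(I-A_F)\}/c$. Both maps have mean 0. The Gaussian Poincaré inequality and equation (15) give

$$E|Vb|^2\leqslant W/c,\qquad E(b^{\mathrm T}Db)\leqslant W.\tag{16}$$

A coordinate outside $F$ contributes $4a_js_j$ to $b^{\mathrm T}Db$, so $E\sum_{j\notin F}a_js_j\leqslant W/4$. Gaussian integration by parts now yields

$$E(g^{\mathrm T}Vb)=\frac{E\operatorname{tr}(I-A_F)}c=E\sum_{j\in F}\frac{a_j}{s_j}v_j^{\mathrm T}A_Fv_j\geqslant E\sum_{j\in F}a_js_j\geqslant\frac{3W}4.\tag{17}$$

Return to the full set of coordinates. Put $\rho^2=W/c$, $T=\{Vb:b\in2K,\ |Vb|\leqslant\rho\}$ and $H(g)=\max_{u\in T}g^{\mathrm T}u$. Scaling $Vb(g)$ into $T$ shows that

$$g^{\mathrm T}Vb(g)\leqslant H(g)\max\{1,|Vb(g)|/\rho\}.$$

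By the Cauchy–Schwarz inequality and expressions (16) and (17), $(EH^2)^{1/2}\geqslant3W/(4\sqrt2)\geqslant W/2$. The function $H$ is non-negative and $\rho$-Lipschitz, so $\operatorname{var}(H)\leqslant\rho^2$ and $EH\geqslant W/2-\rho$.

We may write $\mathbf X=GV$, where $G$ has independent standard normal entries. Gordon's (1985) comparison inequality states that

$$E\min_{|r|=1}\max_{u\in T}(r^{\mathrm T}Gu+g_0|u|)\geqslant E\min_{|r|=1}\max_{u\in T}(g^{\mathrm T}u+|u|\,r^{\mathrm T}g'),$$

where $g_0\in\mathbb R$, $g'\in\mathbb R^n$, $g$ and $G$ are independent and standard Gaussian. Hence $Q=\min_{|r|=1}\max_{u\in T}r^{\mathrm T}Gu$ satisfies $EQ\geqslant EH-\rho\sqrt n-\rho$. Since $Q$ is $\rho$-Lipschitz in $G$, with probability at least $1-e^{-n}$

$$Q\geqslant W/2-2\rho-\rho\sqrt n-\rho\sqrt{2n}\geqslant W/2-4.5\rho\sqrt n.$$

In the present case $\rho^2n=WM\sqrt n<W^2/100$, so $Q>W/20>2M\sqrt n$. The convex set $GT\subset2\mathbf XK$ contains the ball of radius $Q$, which proves statement (b).

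### A.2. Proof of theorem 1

#### A.2.1. Part (a)

The level sets $K_t=\{b:J(b)\leqslant t\}$ are closed and convex and contain no ray, so they are compact. Let $t^*$ be the infimum of the $t\geqslant0$ for which $K_t$ satisfies statement (b) of lemma 1, with $t^*=\infty$ if there is none.

The events $\{\mathbf XK_t\supset B\}$ increase with $t$. With probability at least $1-e^{-n}$ they therefore hold for all $t>t^*$, and then $J(b)\leqslant t^*$ on $\mathcal S(J)$. If $t^*=0$, then $\mathcal S(J)=\{0\}$ and any residual weights will do.

Otherwise, take $t_k<t^*$ increasing to $t^*$. Statement (a) holds for each $K_{t_k}$, and a subsequence of the corresponding projections converges. The limit defines residual weights of order $200n$ such that

$$|b|_w\leqslant150M\sqrt n\qquad\text{whenever }J(b)<t^*.\tag{18}$$

For $b\in\mathcal S(J)$ we have $J(b/2)\leqslant J(b)/2<t^*$, and inequality (4) follows.

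#### A.2.2. Part (b)

Apply the preceding construction to the norms $J_k(b)=\max(|b|_1/k,|b|)$, for the powers of two $1\leqslant k\leqslant\sqrt p$. There are at most $\log_2(2p)$ of them. Call the resulting levels $t_k^*$ and the projections $P_k$, and work on the intersection of the resulting events. Let $P$ project onto the sum of the ranges of the $P_k$. Its weights are no larger than those of any $P_k$.

Let $b\neq0$ belong to the solution set of an elastic net penalty, and choose $k$ with $k\leqslant|b|_1/|b|<2k$. If $|b|>t_k^*$, some $b'$ with the same fit has $J_k(b')<|b|$. Then $|b'|<|b|$ and $|b'|_1<|b|_1$, a contradiction. So $J_k(b/2)<|b|\leqslant t_k^*$, and inequality (18) applies to $b/2$.

### A.3. Proof of theorem 2

Condition on the latent variable and fix $a\neq0$. The sets $\{z\in\mathbb R^n:|z^{\mathrm T}r|\geqslant\nu\}$ are unions of two half-spaces, so they have Vapnik–Chervonenkis dimension $O(n)$. Their covering numbers at scale $\delta<1$, in $L_2$ of any probability measure, are at most $(2/\delta)^{O(n)}$ (Vershynin (2018), chapter 8).

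Apply this to the measure with masses $a_j^2/|a|^2$ at the columns. Symmetrization and Dudley's entropy integral show that the expected largest deviation of $\sum_j|a_j|\,1(|\mathbf x_j^{\mathrm T}r|\geqslant\nu)$ from its mean is $O(|a|\sqrt n)$. Changing column $j$ changes this deviation by at most $|a_j|$. By the bounded differences inequality, with probability at least $1-e^{-n}$,

$$\min_{|r|=1}\sum_j|a_j|\,|\mathbf x_j^{\mathrm T}r|\geqslant\nu\,(q|a|_1-C_1|a|\sqrt n),\tag{19}$$

where $C_1$ is absolute. The sum is the support function of the image under $\mathbf X$ of the box $\{b:|b_j|\leqslant|a_j|\text{ for all }j\}$.

#### A.3.1. Part (a)

Let $\mathcal L$ be the non-random set of $a$ with $J(a)<\infty$ for which the right-hand side of inequality (19) is at least $M\sqrt n$. It suffices to show that $b/2\notin\mathcal L$ for all $b\in\mathcal S(J)$, and we may suppose that $\mathcal L$ is not empty.

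Write $\preceq$ for the non-strict version of $\prec$. Choose $a^{(k)}\in\mathcal L$ such that, for each $a\in\mathcal L$, we have $a^{(k)}\preceq a$ for all large $k$. If $J$ does not attain its infimum on $\mathcal L$, a minimizing sequence has this property. Otherwise, use a minimizing sequence for $|a|$ among the minimizers of $J$, taken to be constant if that infimum is attained.

By Fatou's lemma, with probability at least $1-e^{-n}$ inequality (19) holds for infinitely many $a^{(k)}$. The images of their boxes contain $B$. If $b\in\mathcal S(J)$ and $b/2\in\mathcal L$, then for some such $k$ there is a $b'$ with

$$\mathbf Xb'=\mathbf Xb,\qquad b'\preceq a^{(k)}\preceq b/2\prec b.$$

This contradicts definition (3).

#### A.3.2. Part (b)

If $q\sqrt p\leqslant2C_1\sqrt n$, use $|b|_1\leqslant|b|\sqrt p$. Otherwise apply inequality (19) to the vector of ones $\mathbf 1$. It shows that every point of $B$ is the fit of some $b'$ with $\max_j|b'_j|\leqslant t=2M\sqrt n/(\nu qp)$.

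Let $J$ be a permutation invariant convex penalty and let $b\in\mathcal S(J)$. Jensen's inequality gives $J(b)\geqslant J(|b|_1\mathbf 1/p)$. If $|b|_1>pt$, the last quantity strictly exceeds $J(t\mathbf 1)\geqslant J(b')$, a contradiction. Hence $|b|_1\leqslant2M\sqrt n/(\nu q)$.

### A.4. Proof of lemma 2

We use the matrix deviation inequality (Liaw *et al.*, 2017). If a matrix $Y$ has $m$ independent isotropic rows with sub-Gaussian norm at most $\kappa$, then for any bounded set $T$, with probability at least $1-2e^{-n}$,

$$\sup_{u\in T}\big|\,|Yu|-|u|\sqrt m\,\big|\leqslant C\kappa^2\Big(E\sup_{u\in T}|g^{\mathrm T}u|+\sqrt n\sup_{u\in T}|u|\Big).$$

Identify the random variables $ty-x^{\mathrm T}b$ with their coordinates in an orthonormal basis of their span in $L_2$. Let $T$ consist of those for which

$$\sqrt{d+n}\,(|t|\tau+|b|_\Sigma)+\sqrt{\log(2p)}\,|b|_w\leqslant1.$$

Its radius is at most $n^{-1/2}$. Moreover,

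$$|g^{\mathrm T}Vb|\leqslant|Pg|\,|b|_\Sigma+|b|_w\max_{j:w_j>0}|g^{\mathrm T}(I-P)v_j|/w_j,$$

so $E\sup_T|g^{\mathrm T}u|\leqslant2+\sqrt2$. By homogeneity and the bound $|b|_\Sigma\leqslant\tau+R(b)$, we obtain for all $b$

$$\big|\,|\mathbf y'-\mathbf X'b|/\sqrt m-R(b)\,\big|\leqslant\eta\{2\tau+R(b)\}+\lambda|b|_w.$$

Comparing criterion (9) at $\tilde\beta$ and at $b$ gives

$$(1-\eta)R(\tilde\beta)\leqslant(1+\eta)R(b)+4\eta\tau+2\lambda|b|_w.$$

The choice $b=0$ shows that $R(\tilde\beta)\leqslant3\tau$. Inequality (10) follows whenever $R(b)\leqslant\tau$. For the remaining $b$ it follows from the case $b=0$.

### A.5. Proof of theorem 3

In case (a), combine inequalities (4) and (10), with $d=200n$. In case (b), combine inequalities (7) and (10), with $d=0$. Since $0\in\mathcal S(J)$, only vectors with $R(b)\leqslant\tau$ matter in the infimum.

### A.6. Proof of theorem 4

We choose a small constant $c_0\leqslant1$, then a large constant $\gamma\geqslant c_0^{-2}$, and finally $n_0\geqslant\gamma$. Put

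$$\varepsilon=\sqrt{\gamma/n},\qquad t=c_0\sqrt{\log(p)/m},\qquad s=\lfloor1/(\varepsilon t)\rfloor.$$

Then $1\leqslant s\leqslant m\leqslant\sqrt p$ and $\frac12\leqslant\varepsilon ts\leqslant1$. Also, $st^2$ is at most 1 and is of order $\sqrt{n\log(p)/m}$.

Let $x_j=\varepsilon Z+e_j$ and $y=x^{\mathrm T}\beta+\xi$, with independent standard normal $Z$, $e_j$ and $\xi$. The vector $\beta$ equals $t$ on a set $S$ of size $s$ and is 0 elsewhere. Thus $\tau^2\leqslant3$.

There is a family of such sets with pairwise symmetric differences of size at least $s$ and with log-cardinality at least $c_1s\log(p)$, where $c_1$ is absolute (Massart (2007), lemma 4.10). The corresponding vectors have equal sums, so $|\beta-\beta'|_\Sigma^2=|\beta-\beta'|^2\in[st^2,2st^2]$. The Kullback–Leibler divergences for $m$ observations are at most $mst^2=c_0^2s\log(p)$. By Fano's inequality, for small $c_0$ and some member of the family,

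$$R(\tilde\beta)^2\geqslant1+|\tilde\beta-\beta|^2\geqslant1+st^2/4\tag{20}$$

with probability at least $\frac34$.

For this member, let $J(b)=\max_j|b_j|$ if $b$ is supported on $S$, and $J(b)=\infty$ otherwise. Let $f$ be the fraction of $j\in S$ with $\mathbf x_j^{\mathrm T}\mathbf y<0$. Since $E(x_jy)\geqslant\varepsilon/2$ and $E(x_j^2y^2)\leqslant18$, Chebyshev's inequality gives $Ef\leqslant72/\gamma$. For large $\gamma$ we therefore have $f\leqslant1/50$ with probability at least $\frac78$. On this event define $b$, supported on $S$, by

$$b_j=\frac{t}{1-2f}\operatorname{sgn}(\mathbf x_j^{\mathrm T}\mathbf y).$$

The vectors $b$ and $\beta$ have equal sums, and $b^{\mathrm T}\beta=st^2$. Hence

$$R(b)^2=1+st^2\{(1-2f)^{-2}-1\}\leqslant1+st^2/8.\tag{21}$$

It remains to check that $b\in\mathcal S(J)$. It is the unique maximizer of $\mathbf y^{\mathrm T}\mathbf Xb'$ subject to $J(b')\leqslant J(b)$, so no $b'\prec b$ has the same fit. Let $\mathbf E_S$ be the $n\times s$ matrix of the noise variables $e_j$, $j\in S$. Then $|\mathbf Xb|\leqslant|\mathbf Z|+2t\sqrt s\,\|\mathbf E_S\|$, and the expectation of the right-hand side is at most

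$$\sqrt n+2t\sqrt s\,(\sqrt n+\sqrt s)\leqslant5\sqrt n.$$

With $M=40$, that side exceeds $M\sqrt n$ with probability at most $\frac18$. Inequalities (20) and (21) complete the proof.

### A.7. Proof of theorem 5

The assumptions imply that $\Lambda\to\infty$ and that eventually $\lambda_2>0$. The choice of $\lambda_2$ makes $(1+\lambda_2)/(p+n\lambda_2)=1/(n\Lambda)$. Therefore

$$\hat\beta=\frac{\mathbf X^{\mathrm T}u}{n\Lambda},\qquad u=(I+\Delta)^{-1}\mathbf y,\qquad\Delta=\frac{\mathbf X\mathbf X^{\mathrm T}-pI}{p+n\lambda_2}.$$

Write $\mathbf X=\mathbf Za^{\mathrm T}+\mathbf E$. We have $|\mathbf Z|^2=O_P(n)$ and $|\mathbf Ea|^2=O_P(n\Lambda)$. The standard bounds for the singular values of a Gaussian matrix give $\|\mathbf E\mathbf E^{\mathrm T}-pI\|=O_P(\sqrt{np})$, and $\sqrt{np}=o(n\Lambda)$. Hence $\|\mathbf X\mathbf X^{\mathrm T}-pI\|=O_P(n\Lambda)$ and $|u-\mathbf y|/\sqrt n=O_P(n\Lambda/p)$. It follows that

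$$a^{\mathrm T}\hat\beta=\frac{(\mathbf Z+\mathbf Ea/\Lambda)^{\mathrm T}u}n=1+O_P\Big(\frac1{\sqrt n}+\frac{n\Lambda}p\Big),$$

$$|\hat\beta|^2\leqslant\frac{\|\mathbf X\mathbf X^{\mathrm T}\|\,|u|^2}{n^2\Lambda^2}=O_P\Big(\frac p{n\Lambda^2}\Big).$$

Substitution in the formula for $\mathcal E$ gives the result.

### A.8. Proof of theorem 6

Let $H=\{j:a_j^2>1/(2n)\}$ and $\Lambda_1=\sum_{j\in H}a_j^2$. Since $\min_b\mathcal E(b)=1/(1+\Lambda)$, consistency requires that $\Lambda\to\infty$. We first show that it also requires

$$\Lambda_1+n\Lambda^2/p\to\infty.\tag{22}$$

#### A.8.1. Necessity of condition (22)

Suppose that the sum is bounded along a subsequence. There $n/p\to0$. Since $H$ has at most $2n\Lambda_1$ elements, the number $p'$ of coordinates outside $H$ is eventually at least $p/2$.

Let $b$ be the equivariant estimator. Applying a uniformly random signed permutation to the loadings outside $H$ does not change the distribution of $\mathcal E(b)$. Condition on the data and on $\mathbf Z$, and consider the event $|\mathbf Z|^2\leqslant2n$, which has probability at least $\frac12$. The posterior distribution of the loadings depends on the data only through

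$$U_j=\mathbf x_j^{\mathrm T}\mathbf Z/|\mathbf Z|\sim N(\mu_j,1),\qquad\mu_j=|\mathbf Z|a_j\in[-1,1],\qquad j\notin H.$$

The posterior weight of an arrangement of the magnitudes is proportional to $\prod_j\cosh(\mu_jU_j)$. Exchanging positions $j$ and $k$ changes it by a factor of at most $\cosh(U_j)\cosh(U_k)$. Hence

$$E(\mu_j^2\mid U)/\cosh(U_k)\leqslant\cosh(U_j)\,E(\mu_k^2\mid U).$$

Summing over $k$ and using the inequality between harmonic and arithmetic means gives

$$E(\mu_j^2\mid U)\leqslant|\mu|^2\cosh(U_j)\sum_k\cosh(U_k)/p'^2.$$

Put $\psi_j=|U_j|E(\mu_j^2\mid U)/|\mathbf Z|$. The $U_j$ have uniformly bounded exponential moments, so

$$E(|\psi|^2\mid\mathbf Z)\leqslant\frac{C|\mu|^4}{|\mathbf Z|^2p'}\leqslant\frac{4Cn\Lambda^2}p=O(1).\tag{23}$$

Given also the magnitudes, the posterior signs are independent. Sign $j$ can be generated by forcing it to equal $\operatorname{sgn}(U_j)$ with probability $\tanh|\mu_jU_j|\leqslant|\mu_jU_j|$, and otherwise tossing a fair coin.

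The contribution of the tossed signs to $a^{\mathrm T}b$ is symmetric, so it is positive with probability at most $\frac12$. The contribution of $H$ and of the forced signs has posterior expected absolute value at most $|b|(\sqrt{\Lambda_1}+|\psi|)$. Thus

$$\Pr(a^{\mathrm T}b>\tfrac12\mid\text{data},\mathbf Z)\leqslant\tfrac12+2|b|(\sqrt{\Lambda_1}+|\psi|).$$

Consistency gives $|b|\to0$ in probability. By inequality (23), the right-hand side is then $\frac12+o_P(1)$ on an event of probability at least $\frac12$. This contradicts $a^{\mathrm T}b\to1$.

#### A.8.2. Sufficiency

By condition (22), the sequence of problems can be divided into at most three subsequences of the following kinds.

(a) Suppose that $\Lambda_1\to\infty$. Let $b_j=a_j/\Lambda_1$ on $H$ and $b_j=0$ elsewhere. Then $\mathcal E(b)=1/\Lambda_1\to0$ and $|b|_1^2\leqslant2n$.

(b) Suppose that $n\Lambda/p\geqslant\omega^{-1/2}$. Let $b=a/\Lambda$. Then $\mathcal E(b)=1/\Lambda\to0$ and $|b|_1^2\leqslant p/\Lambda\leqslant n\sqrt\omega$.

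(c) Suppose that $n\Lambda/p<\omega^{-1/2}$ and $n\Lambda^2/p\to\infty$.

In cases (a) and (b), apply lemma 2 with $d=0$, $w_j=\sqrt2$ and $m=\lfloor\omega n\log(2p)\rfloor$. It shows that the lasso, which is the elastic net with $\lambda_2=0$, is consistent. In case (c), theorem 5 applies with $m=n$.
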